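# A Short Proof of the Rate of the Accelerated Proximal Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated proximal bundle method (APBM) of Zheng, Yin, Yang, and Wu minimizes a smooth convex function at the rate $O(1/k^2)$. The usual proofs of such rates construct an energy function from the objective error and an auxiliary sequence. We show that the objective of the bundle subproblem already does this job. Measured from the optimal value at one test point, it shrinks by the factor $t_k^2/t_{k+1}^2$ in each iteration. One identity and one chain of three inequalities then give the convergence theorem, with the original assumptions and constant.

## I. Introduction

Consider the problem

$$\underset{x\in\mathbb R^n}{\operatorname{minimize}}\quad f(x),\tag{1}$$

where $f$ is convex and has an $L$-Lipschitz gradient. Nesterov's accelerated gradient method [1] solves (1) at the rate $O(1/k^2)$. Zheng, Yin, Yang, and Wu [2] proved that the rate survives when the linearization of $f$ is replaced by any convex model lying between it and $f$. Their algorithm is APBM.

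The proof in [2] follows Beck and Teboulle [3]. It evaluates a one-step inequality at two points, takes a weighted sum, completes a square, and telescopes.

The simplest earlier argument that we know is that of Tseng [4] and of Chambolle and Dossal [5], recently presented in [6, Appendix A]. It was written for proximal gradient methods, but it applies to APBM as well. It uses the one-step inequality at a single test point, between the last iterate and a minimizer. It then rewrites two distances in terms of an auxiliary sequence and shows that a weighted energy decreases. The short proof by moving coordinates reported in [7, Section 4.5] also uses an auxiliary sequence, together with a rescaled objective at each iteration.

We keep the test point of [4], [5] and dispense with the auxiliary sequence and the energy. The idea is a scaling. Put the minimizer at the origin and the optimal value at zero. Multiplying a point by $r^2\le1$ multiplies its objective value by at most $r^2$. Multiplying a displacement by $r$ multiplies its squared length by exactly $r^2$. The momentum step does these two things at once, so the subproblem objective shrinks by $r^2$.

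Two related ideas also come from earlier work. Mairal [8] analyzed acceleration through strongly convex majorizing surrogates, and Suh, Roh, and Ryu [9] used dilations about the minimizer in continuous time.

This note offers the following:

1. A proof of the main theorem of [2], at full strength, that compares each subproblem directly with the preceding one.
2. An explanation of the momentum coefficients: they are the ones for which the scaling can be carried out without knowing the minimizer.

Section II recalls the algorithm. Section III states the rate and compares the proofs, and Section IV concludes. All proofs are in the Appendix.

**Notations and definitions.** The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We quote only two textbook facts.

- If $f$ is $L$-smooth, then for all $x,y$ [10, Lemma 5.7],

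$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2.\tag{2}$$

- If $\phi:\mathbb R^n\to\mathbb R$ is $L$-strongly convex, meaning that $\phi-\frac L2\|\cdot\|^2$ is convex, then $\phi$ has a unique minimizer $p$, and for all $x$ [10, Theorem 5.25],

$$\phi(p)+\tfrac L2\|x-p\|^2\le\phi(x).\tag{3}$$

## II. Algorithm

### A. The iteration

APBM starts from $x^0\in\mathbb R^n$, $y^1=x^0$, and $t_1=1$. At iteration $k\ge1$ it picks a model $\hat f^k$, forms the subproblem objective

$$\phi^k(x)=\hat f^k(x)+\tfrac L2\|x-y^k\|^2,$$

and sets

$$x^k=\arg\min_x\ \phi^k(x),\tag{4}$$

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\tag{5}$$

$$y^{k+1}=x^k+\frac{t_k-1}{t_{k+1}}\,(x^k-x^{k-1}).\tag{6}$$

### B. The model and the subproblem

The conditions on the model are those of [2].

**Assumption 1.** For every $k\ge1$, the model $\hat f^k$ is convex and

$$f(y^k)+\langle\nabla f(y^k),x-y^k\rangle\le\hat f^k(x)\le f(x)\qquad\text{for all }x\in\mathbb R^n.$$

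The Polyak, cutting-plane, Polyak cutting-plane, and two-cut models of [2] are examples. The model enters the analysis only through the following standard bounds.

**Lemma 1.** *If $f$ is $L$-smooth and Assumption 1 holds, then for all $k\ge1$ and $x\in\mathbb R^n$,*

$$f(x^k)+\tfrac L2\|x-x^k\|^2\ \le\ \phi^k(x)\ \le\ f(x)+\tfrac L2\|x-y^k\|^2.\tag{7}$$

*Proof.* See Appendix A.

## III. Convergence Analysis

The conditions on the problem are also those of [2].

**Assumption 2.** The objective $f$ is convex, is $L$-smooth with $L>0$, and has a minimizer $x^\star$.

**Theorem 1** ([2, Theorem 1]). *Under Assumptions 1 and 2, the iterates (4)–(6) satisfy*

$$f(x^k)-f(x^\star)\le\frac{L\|x^0-x^\star\|^2}{2t_k^2}\qquad\text{for all }k\ge1.\tag{8}$$

*Proof.* See Appendix B.

**Corollary 1** ([2, Corollary 1]). *Under the same assumptions,*

$$f(x^k)-f(x^\star)\le\frac{2L\|x^0-x^\star\|^2}{(k+1)^2}\qquad\text{for all }k\ge0.$$

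*Proof.* See Appendix C.

In the two remarks below, as in the proof, $x^\star=0$ and $f(x^\star)=0$. The test point is then $u^k=(1-1/t_k)x^{k-1}$, and the proof consists of showing that

$$\phi^{k+1}(u^{k+1})\le\frac{t_k^2}{t_{k+1}^2}\,\phi^k(u^k).$$

**Remark 1 (Comparison with earlier proofs).** The arguments of [2]–[6] and ours all start from the bounds (7), or from the inequality between their outer terms. The earlier ones go on to construct, explicitly or implicitly,

$$z^k=x^{k-1}+t_k(x^k-x^{k-1}),\qquad E_k=t_k^2f(x^k)+\tfrac L2\|z^k\|^2.$$

The table lists what each argument needs after (7).

| | [2], [3] | [4]–[6] | This note |
|---|---|---|---|
| Test points per iteration | two | one | one |
| Completion of a square | yes | no | no |
| Auxiliary sequence | $z^k$ | $z^k$ | none |
| Distances to be rewritten | two | two | one |
| Function tracked | constructed energy $E_k$ | constructed energy $E_k$ | the algorithm's own $\phi^k$ |

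The saving is in constructions and algebra. The elementary inequalities are the same as in [4]–[6], and indeed $E_k\le t_k^2\phi^k(u^k)\le E_{k-1}$ for $k\ge2$. We therefore claim no gain under the measure of [11], which counts the inequalities in a proof certificate.

**Remark 2 (Where the coefficients come from).** The contraction does not depend on the recursion (5). Take $r_0=0$ and arbitrary $r_k\in(0,1)$ for $k\ge1$, and set

$$u^k=r_{k-1}^2x^{k-1},\qquad y^{k+1}=r_k^2x^k+r_k(x^k-u^k).$$

The chain (10) below applies unchanged and gives $\phi^{k+1}(u^{k+1})\le r_k^2\phi^k(u^k)$.

In general this rule depends on the origin, which is the unknown minimizer. It is independent of the origin exactly when the coefficients of $x^k$ and $x^{k-1}$ sum to one:

$$r_k^2+r_k(1-r_{k-1}^2)=1.$$

With $t_k=1/(1-r_{k-1}^2)$, this condition reads $r_k=t_k/t_{k+1}$. Hence $t_1=1$ and $t_k^2=t_{k+1}^2-t_{k+1}$, which is (5). The coefficient of $x^{k-1}$ becomes $-r_kr_{k-1}^2=-(t_k-1)/t_{k+1}$, which gives (6).

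## IV. Conclusion

The rate of APBM follows from a direct comparison of consecutive subproblems. The momentum step scales a point by $r^2$ and a displacement by $r$, and convexity turns this into a contraction by $r^2$. Beyond the momentum rule and the convexity of $f$, the argument uses only (7). It therefore applies to any other update with these two bounds, including the proximal gradient step of [3].

## Appendix

### A. Proof of Lemma 1

Add $\frac L2\|x-y^k\|^2$ to the inequalities in Assumption 1 and apply (2) on the left. This gives

$$f(x)\le\phi^k(x)\le f(x)+\tfrac L2\|x-y^k\|^2,$$

which contains the upper bound. Since $\hat f^k$ is convex, $\phi^k$ is $L$-strongly convex. The lower bound follows from (3) with $p=x^k$, together with $f(x^k)\le\phi^k(x^k)$. ∎

### B. Proof of Theorem 1

The algorithm and the assumptions are unaffected by translating the variable, or by adding one constant to $f$ and all the models. So assume $x^\star=0$ and $f(0)=0$. Put $u^k=(1-1/t_k)x^{k-1}$ for $k\ge1$.

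Fix $k\ge1$ and let $r=t_k/t_{k+1}$. By (5), $t_k^2=t_{k+1}^2-t_{k+1}$, so $r^2=1-1/t_{k+1}\in(0,1)$ and $u^{k+1}=r^2x^k$. By (6),

$$y^{k+1}-u^{k+1}=\frac{t_kx^k-(t_k-1)x^{k-1}}{t_{k+1}}=r\,(x^k-u^k).\tag{9}$$

Now use, in turn, the upper bound in (7) with (9), the convexity of $f$ with $f(0)=0$, and the lower bound in (7):

$$\begin{aligned}
\phi^{k+1}(u^{k+1})&\le f(r^2x^k)+r^2\,\tfrac L2\|x^k-u^k\|^2\\
&\le r^2\Big(f(x^k)+\tfrac L2\|x^k-u^k\|^2\Big)\\
&\le r^2\,\phi^k(u^k).
\end{aligned}\tag{10}$$

Iterate (10), starting from $t_1=1$, $u^1=0$, and $y^1=x^0$. Applying (7) at both ends gives

$$f(x^k)\le\phi^k(u^k)\le\frac{\phi^1(0)}{t_k^2}\le\frac{L\|x^0\|^2}{2t_k^2},$$

which is (8). ∎

### C. Proof of Corollary 1

By (5), $t_{k+1}\ge t_k+\frac12$, so $t_k\ge(k+1)/2$. With (8), this settles $k\ge1$. For $k=0$, apply (2) with $x=x^0$ and $y=x^\star$, where $\nabla f(x^\star)=0$. ∎
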